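\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\spn}{\operatorname{spn}}
\newcommand{\disc}{\operatorname{disc}}
\newcommand{\TT}{\mathrm{TT}}

\title{Sampling by Short Paths:\\
A Simple Proof of Spectral Sparsification for Tournaments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nonlinear Laplacian of a weighted digraph $G$ has the energy
\[
  Q_G^+(x)=\sum_{(u,v)\in E}w_{uv}(x_u-x_v)_+^2 .
\]
Yoshida proved that every unweighted $n$-vertex tournament has a reweighted
subgraph with $\widetilde O(n/\varepsilon^3)$ arcs that preserves this energy
within $1\pm\varepsilon$ for all $x$. We give a short proof, with the explicit
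bound $O(n\varepsilon^{-3}\log^7 n)$ for $0<\varepsilon\le1/2$. It treats all
tournaments directly, and the only result it quotes is the matrix Bernstein
inequality. We also show that the transitive tournament needs
$\Omega(\min\{n^2,n/\varepsilon^3\})$ arcs, so the exponent $3$ is optimal.

Finally, we reprove Yoshida's companion theorem that, for fixed error, the
worst-case size for simple unweighted Eulerian digraphs is
$\widetilde\Theta(n^{3/2})$. Here we keep his outline and replace the
row-sampling theorem on which it rests by a union bound.
\end{abstract}

\section{Introduction}

Undirected graphs have spectral sparsifiers with $O(n/\varepsilon^2)$
edges~\cite{BSS}, whereas a digraph may need $\Omega(n^2)$ arcs merely to
preserve its directed cuts~\cite{Cohen}. Sparsification of digraphs is
therefore a question about particular classes. For a weighted digraph
$G=(V,E,w)$ and a potential $x\in\R^V$, put
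\[
  Q_G^+(x):=\sum_{(u,v)\in E}w_{uv}(x_u-x_v)_+^2,
  \qquad (t)_+:=\max\{t,0\}.
\]
This is the energy of the nonlinear directed Laplacian~\cite{Y16}, and its
value at the indicator $\one_S$ is the weight leaving $S$. Following Cen,
Cheng, Panigrahi, and Sun~\cite{Cen}, call a nonnegatively reweighted subgraph
$H$ of $G$ a \emph{$(1\pm\varepsilon)$-spectral sparsifier} if
\[
  |Q_H^+(x)-Q_G^+(x)|\le\varepsilon Q_G^+(x)\qquad\forall x\in\R^V.
\]
Let $\spn_\varepsilon(G)$ be the least number of arcs in such an $H$.

Yoshida~\cite{Y26} showed that tournaments have sparsifiers of nearly linear
size, although their cuts can be arbitrarily unbalanced, and that Eulerian
digraphs need not, although their cuts are exactly balanced. The tournament
theorem takes up most of that paper. Our main purpose is to prove it simply.

\subsection{Our results}

All input digraphs below are unweighted and have $n\ge2$ vertices. The first
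statement is \cite[Theorem~1.3]{Y26}, with the logarithmic factor made
explicit.

\begin{theorem}[Upper bound for tournaments]
\label{thm:main}
If $T$ is an $n$-vertex tournament and $0<\varepsilon\le1/2$, then
\[
  \spn_\varepsilon(T)
  =O\!\left(\min\left\{n^2,\frac{n\log^7 n}{\varepsilon^3}\right\}\right).
\]
\end{theorem}

The undirected bound might suggest that $\varepsilon^{-3}$ is a loss in the
analysis. The next result, which we believe is new, shows that it is not. Let
$\TT_n$ be the tournament on $\{1,\dots,n\}$ with arcs $i\to j$ for $i<j$.

\begin{theorem}[The exponent $3$ is optimal]
\label{thm:lower}
For $0<\varepsilon\le1/2$, we have
$\spn_\varepsilon(\TT_n)=\Omega(\min\{n^2,n/\varepsilon^3\})$.
\end{theorem}

We also treat the other graph-class theorem, \cite[Theorem~1.1]{Y26}. A
\emph{simple} digraph has no loops or repeated arcs, but may have opposite
arcs. It is \emph{Eulerian} if each vertex has equal indegree and outdegree;
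connectivity is not required.

\begin{theorem}[Simple Eulerian digraphs with fixed error]
\label{thm:euler}
Fix $0<\varepsilon\le1/2$, and let $3\le m\le n(n-1)$. Every simple Eulerian
digraph $G$ with $n$ vertices and at most $m$ arcs has
$\spn_\varepsilon(G)=O_\varepsilon(\min\{m,n^{3/2}\log^5n\})$, and some such
$G$ has $\spn_\varepsilon(G)=\Omega(\min\{m,n^{3/2}\})$.
\end{theorem}

\subsection{Technical overview}

We outline the proof of Theorem~\ref{thm:main}. The \emph{width} of an arc
$u\to v$ is the number of directed paths of length one or two from $u$ to $v$.
In any tournament, each vertex meets only $O(D)$ arcs of width about $D$. We
keep each of these arcs with probability $\rho/D$ and weight $D/\rho$. If $M$
is the matrix of weight changes, the error to be bounded is
$\sum_{u,v}M_{uv}(x_u-x_v)_+^2$.

Two facts restrict how $x$ can adapt to $M$. Let $q_v$ be the energy of the
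arcs at $v$, and let $\eta$ be the target error. First, short paths bound the
drop along an arc of width at least $D$ by $a_u+a_v$, where
$a_v=\sqrt{q_v/D}$. Second, every level set $\{x>s\}$ is close to one of $n$
fixed sets, those of the form $\{v:d^+(v)\le d^+(z)\}$, or to the empty set.
It can differ only on $O(\eta D)$ vertices determined by $z$, and on vertices
with $|x_v-s|\le b_v$, where $b_v=\sqrt{q_v/(\eta D)}$.

We write the error as an integral over level sets and replace each level set
by its approximation. The approximations contribute row and column sums of
$M$, each of size $O(\eta D)$. What remains is an average of bilinear forms in
vectors dominated by $a$ and $b$, which the operator norm of $M$ controls. The
total is
\[
  O(\eta D)\|a\|^2+O(\log n)\|M\|\|a\|\|b\|
  =\widetilde O\!\left(\eta+\frac1{\sqrt{\eta\rho}}\right)Q_T^+(x),
\]
so $\rho=\widetilde O(\eta^{-3})$ suffices. Randomness is needed only to bound
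one operator norm and $O(n^2)$ scalar sums, none of which involves $x$.

\subsection{Relation to previous work}

The only earlier proof of the tournament theorem that we know of is
\cite[Sections~4--5]{Y26}. It begins with transitive tournaments and bounds a
Gaussian width using vertex windows, clipped energies, a one-sided averaging
inequality, contraction, and moment estimates for Gaussian matrices. It then
reaches general tournaments through a low-congestion routing, a signed
decomposition of the energy, and effective-resistance sampling. Our proof
needs neither the Gaussian process nor the reduction to the transitive case.

Several of our ingredients do come from~\cite{Y26}. On $\TT_n$, width equals
endpoint distance, and our sampling rule becomes Yoshida's. The use of two-arc
paths and the tradeoff between two scales are his as well.
Lemma~\ref{lem:degree} is a variant of the degree count in his Lemma~5.1, and
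identity~\eqref{eq:score} occurs in his Section~5.1.
Lemma~\ref{lem:truncation} is the classical logarithmic bound for triangular
truncation~\cite{KP}, with its standard dyadic proof. It takes the place of
Yoshida's binary tree on the potential values. The new steps are the
deterministic bound in Proposition~\ref{prop:error} and the approximation of
cuts in Lemma~\ref{lem:cuts}. For undirected graphs, sampling by the number of
common neighbors was studied by Le~\cite{Le}.

For Theorem~\ref{thm:euler}, the removal of short cycles by means
of~\cite{Huang} and the entire lower bound are Yoshida's. Our contribution is
Lemma~\ref{lem:spanner}, an elementary substitute for the theorem of Munteanu
and Omlor~\cite{MO} that he invokes. It combines greedy
spanners~\cite{Althofer}, the spanner bundles of Koutis~\cite{Koutis}, and
scale-by-scale counting in the spirit of~\cite{KKTY,OST}. Its dependence on
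$\varepsilon$ is worse. This does not matter for Theorem~\ref{thm:euler}, but
we do not recover the bound for varying error in \cite[Theorem~3.3]{Y26}.

\subsection{Organization}

Section~\ref{sec:matrix} proves the deterministic error bound.
Section~\ref{sec:tournament} deduces Theorem~\ref{thm:main} from it and then
proves Theorem~\ref{thm:lower}. Section~\ref{sec:euler}, which the tournament
results do not use, proves Theorem~\ref{thm:euler}.

\section{Directed Energy and the Error Matrix}
\label{sec:matrix}

This section bounds the change in energy under a reweighting in terms of
linear data about the matrix of weight changes. Throughout, $|V|=n$ and
$\lambda:=\log_2(2n)$. We write $\|\cdot\|$ for the Euclidean norm of a vector
and the operator norm of a matrix.

\subsection{Two standard matrix estimates}

The first estimate is our only concentration inequality. Its $1\times1$ case
is the usual Bernstein inequality.

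\begin{lemma}[Matrix Bernstein inequality {\cite[Theorem~1.6]{Tropp}}]
\label{lem:bernstein}
Let $X_i$ be finitely many independent, mean-zero, real $d\times d$ random
matrices with $\|X_i\|\le R$. Suppose that $\sum_i\mathbb E X_iX_i^\top$ and
$\sum_i\mathbb E X_i^\top X_i$ have norm at most $\sigma^2$. Then, for $t>0$,
\[
  \mathbb P\Bigl[\bigl\|\textstyle\sum_iX_i\bigr\|\ge t\Bigr]
  \le2d\exp\left(-\dfrac{t^2/2}{\sigma^2+Rt/3}\right).
\]
\end{lemma}

The second lets each row of a matrix be restricted to its own interval.

\begin{lemma}[Truncation to intervals]
\label{lem:truncation}
Let $M\in\R^{V\times V}$. For any intervals $I_u\subseteq\R$ and points
$s_v\in\R$, the matrix $(M_{uv}\one[s_v\in I_u])_{u,v}$ has norm at most
$2\lambda\|M\|$.
\end{lemma}

\begin{proof}
Sort the columns by $s_v$. The truncated matrix is then the difference of two
matrices, each of which keeps a prefix of every row of $M$. The binary
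expansion of its length splits a prefix into blocks
$\{i2^j+1,\dots,(i+1)2^j\}$, at most one for each $0\le j\le\log_2n$. Fix $j$,
keep only the blocks of length $2^j$, and group the rows by the block they
keep. The result is block diagonal, and its blocks are submatrices of $M$, so
its norm is at most $\|M\|$. There are at most $2\lambda$ such matrices in
all.
\end{proof}

\subsection{A deterministic error bound}

We now show that the error is small whenever the drops are bounded and the
level sets can be approximated by sets of small discrepancy. For
$Y\subseteq V$, let $\disc_M(Y)$ be the largest absolute value of an entry of
the four vectors
\[
  M\one_Y,\qquad M\one_{V\setminus Y},\qquad
  M^\top\one_Y,\qquad M^\top\one_{V\setminus Y}.
\]

\begin{proposition}[Error bound from approximate level sets]
\label{prop:error}
Let $M\in\R^{V\times V}$ and $x,a,b\in\R^V$, with $0\le a_v\le b_v$ for all
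$v$. Suppose that
\begin{enumerate}
\item[(i)] $x_u-x_v\le a_u+a_v$ whenever $M_{uv}\ne0$;
\item[(ii)] for every $s\in\R$ there is a set $Y_s$ with
$\disc_M(Y_s)\le\Lambda$ and
\[
  \{v:x_v+b_v<s\}\subseteq Y_s\subseteq\{v:x_v-b_v\le s\}.
\]
\end{enumerate}
Then
\[
  \Bigl|\sum_{u,v}M_{uv}(x_u-x_v)_+^2\Bigr|
  \le4\Lambda\|a\|^2+32\lambda\|M\|\|a\|\|b\|.
\]
\end{proposition}

\begin{proof}
When $M_{uv}\ne0$, condition (i) and the fundamental theorem of calculus give
\[
  (x_u-x_v)_+^2=2(a_u+a_v)\int_0^1(x_u-x_v-ta_u-ta_v)_+\,dt.
\]
Replacing $(M,x,Y_s)$ by $(M^\top,-x,V\setminus Y_{-s})$ preserves the
hypotheses and exchanges the contributions of the two summands in the factor
$a_u+a_v$. It therefore suffices to prove, for each fixed $t\in[0,1]$, that
\begin{equation}
\label{eq:half}
  \Bigl|\sum_{u,v}M_{uv}a_u(x_u-x_v-ta_u-ta_v)_+\Bigr|
  \le\Lambda\|a\|^2+8\lambda\|M\|\|a\|\|b\|.
\end{equation}

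The two bounding sets in (ii) change at finitely many $s$, so we may take
$Y_s$ piecewise constant. Define
\begin{align*}
  I_u&:=[x_u-a_u,\ x_u-ta_u],
  &\psi_v(s)&:=\one[x_v+ta_v\le s]-\one[v\in Y_s],\\
  J_u&:=(-\infty,\ x_u-a_u),
  &\chi_v(s)&:=\one[x_v+ta_v\le s\le x_v+a_v].
\end{align*}
Both $\psi_v$ and $\chi_v$ take values in $[-1,1]$. By (ii) and $a_v\le b_v$,
both vanish outside $[x_v-b_v,x_v+b_v]$. The positive part in \eqref{eq:half}
is the integral of $\one[x_v+ta_v\le s]$ over $I_u\cup J_u$. If $M_{uv}\ne0$,
then (i) gives $s\le x_v+a_v$ for all $s\in J_u$, and hence
\[
  (x_u-x_v-ta_u-ta_v)_+
  =\int_{I_u}\one[v\in Y_s]\,ds+\int_{I_u}\psi_v(s)\,ds
   +\int_{J_u}\chi_v(s)\,ds.
\]

Multiply by $M_{uv}a_u$ and sum over $u,v$. The first term gives
$\sum_ua_u\int_{I_u}(M\one_{Y_s})_u\,ds$. This is at most $\Lambda\|a\|^2$ in
absolute value, since $I_u$ has length at most $a_u$. In the second term,
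substitute $s=x_v+rb_v$ to obtain
\[
  \int_{-1}^1\sum_{u,v}
  a_u\cdot M_{uv}\one[x_v+rb_v\in I_u]\cdot b_v\psi_v(x_v+rb_v)\,dr.
\]
By Lemma~\ref{lem:truncation}, the integrand is at most
$2\lambda\|M\|\|a\|\|b\|$ in absolute value for every $r$. The third term is
bounded in the same way, with $J_u,\chi_v$ in place of $I_u,\psi_v$. This
proves \eqref{eq:half}.
\end{proof}

\section{Sampling Tournaments by Width}
\label{sec:tournament}

This section verifies the hypotheses of Proposition~\ref{prop:error} for a
random sample of an arbitrary tournament $T$ on $V$. We then show that the
resulting size is optimal up to logarithmic factors.

\subsection{Widths and cuts}

We need two counting facts. For $u\ne v$, let $\kappa(u,v)$ be the number of
directed paths of length one or two from $u$ to $v$. These paths are
arc-disjoint. The \emph{width} of an arc $u\to v$ is $\kappa(u,v)$, which lies
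between $1$ and $n-1$.

\begin{lemma}[Few narrow arcs at each vertex]
\label{lem:degree}
For $k>0$, each vertex is the tail of at most $2k$ arcs of width at most $k$,
and the head of at most $2k$ such arcs.
\end{lemma}

\begin{proof}
Let $X$ be the set of heads of such arcs leaving $u$. If $X$ is nonempty, some
$v\in X$ has at least $(|X|-1)/2$ inneighbors in $X$. Thus
$k\ge\kappa(u,v)\ge(|X|+1)/2$. Reversing all arcs gives the second claim.
\end{proof}

Fix $L>0$, and write $d^+$ for outdegree. For each vertex $z$, define
\[
  P_z:=\{v:d^+(v)\le d^+(z)\},\qquad
  N_z:=\{v\ne z:\text{the arc between $v$ and $z$ has width at most }2L\}.
\]
Lemma~\ref{lem:degree} gives $|N_z|\le8L$. Given $S\subseteq V$, call a vertex
\emph{light for $S$} if it is incident with fewer than $L$ arcs directed from
$S$ to $V\setminus S$.

\begin{lemma}[Approximating a cut by an outdegree threshold]
\label{lem:cuts}
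For every $S\subseteq V$ there is a set $Y$ that agrees with $S$ on all
vertices light for $S$, and that is either empty or obtained from some $P_z$
by deleting vertices of $N_z$.
\end{lemma}

\begin{proof}
If $S$ contains no light vertex, take $Y=\varnothing$. Otherwise let $z$ have
the largest outdegree among the light vertices of $S$, so that $P_z$ contains
all of them. Obtain $Y$ from $P_z$ by deleting the light vertices outside $S$.
We must show that every deleted vertex $v$ lies in $N_z$.

Each path counted by $\kappa(z,v)$ contains an arc from $S$ to $V\setminus S$,
and this arc meets $z$ or $v$. Both are light, so $\kappa(z,v)<2L$. Moreover,
\begin{equation}
\label{eq:score}
  \kappa(z,v)-\kappa(v,z)=d^+(z)-d^+(v).
\end{equation}
Indeed, the arc between $z$ and $v$ contributes equally to both sides, and a
third vertex $y$ contributes to each side $1$ if $z\to y\to v$, $-1$ if
$v\to y\to z$, and $0$ otherwise. Since $v\in P_z$, we get
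$\kappa(v,z)\le\kappa(z,v)<2L$. Hence $v\in N_z$, whichever way the arc
points.
\end{proof}

\subsection{Proof of the upper bound}

We sample each dyadic range of widths separately and add the errors.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Keeping all arcs gives the bound $n^2$. For the other bound, put
\[
  \eta:=\frac{\varepsilon}{208\lambda},\qquad
  \rho:=\frac{90\lambda^3}{\eta^3}.
\]
For $D=1,2,4,\dots$, let $E_D$ be the set of arcs with width in $[D,2D)$. At
most $\lambda$ of these sets are nonempty. We reweight each $E_D$ so that at
most $8n\rho$ of its arcs remain and its energy changes by at most
$208\eta\,Q_T^+(x)$ for every $x$. The union is then a
$(1\pm\varepsilon)$-spectral sparsifier with at most
$8n\rho\lambda=O(n\lambda^7/\varepsilon^3)$ arcs.

By Lemma~\ref{lem:degree}, all indegrees and outdegrees in $E_D$ are at most
$4D$. If $D\le\rho$, keep $E_D$ unchanged. Otherwise put
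\[
  p:=\rho/D,\qquad L:=\eta D,\qquad \theta:=\eta^{3/2}D/\lambda\le L,
\]
and use this $L$ in the definitions of $N_z$ and of light vertices.

\medskip\noindent\textbf{Choosing the sample.}
Independently give each arc of $E_D$ weight $w_{uv}=1/p$ with probability $p$,
and weight zero otherwise. Let $M_{uv}=w_{uv}-1$ on $E_D$ and $M_{uv}=0$
elsewhere. We claim that, with probability greater than $1/2$,
\begin{equation}
\label{eq:good}
  \|M\|\le\theta,\qquad
  \disc_M(P_z)\le\theta,\qquad
  \disc_M(N_z)\le\theta\qquad\forall z\in V.
\end{equation}
These conditions concern the matrix
$\sum_{(u,v)\in E_D}M_{uv}\one_u\one_v^\top$ and $8n^2$ partial row and column
sums. By the degree bound, Lemma~\ref{lem:bernstein} applies to each of them
with $R=1/p$ and $\sigma^2=4D/p$. As $\theta\le D$, the total failure
probability is at most
\[
  (2n+16n^2)\exp\left(-\frac{p\theta^2}{9D}\right)
  =(2n+16n^2)e^{-10\lambda}<\frac12.
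\]
The expected number of retained arcs is at most $4n\rho$. By Markov's
inequality, we can fix a sample that satisfies \eqref{eq:good} and has at most
$8n\rho$ arcs.

All entries of $M$ are at least $-1$, so for all $u$ and $z$,
\[
  \sum_{v\in N_z}|M_{uv}|\le\sum_{v\in N_z}(M_{uv}+2)\le\theta+16L\le17L.
\]
The same holds for columns. Deleting vertices of $N_z$ from $P_z$ thus raises
the discrepancy by at most $17L$. Also
$\disc_M(\varnothing)=\disc_M(V)\le\theta$, because $V$ is one of the sets
$P_z$. Hence every set $Y$ supplied by Lemma~\ref{lem:cuts} has
$\disc_M(Y)\le18L$.

\medskip\noindent\textbf{Bounding the error.}
Let $x$ be any potential, and let $q_v$ be the total energy of the arcs of $T$
incident with $v$. Then $\sum_vq_v=2Q_T^+(x)$. We apply
Proposition~\ref{prop:error} with
\[
  a_v:=\sqrt{q_v/D},\qquad b_v:=\sqrt{q_v/L},\qquad\Lambda:=18L.
\]

For (i), let $(u,v)\in E_D$, and add the drops along $D$ of the paths counted
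by $\kappa(u,v)$. Their first arcs meet $u$, and their second arcs meet $v$.
Cauchy--Schwarz gives $D(x_u-x_v)\le\sqrt{Dq_u}+\sqrt{Dq_v}$, as required.

For (ii), let $S=\{v:x_v>s\}$. An arc from $S$ to $V\setminus S$ that meets
$v$ has drop at least $|x_v-s|$. Since $q_v=Lb_v^2$, every vertex with
$|x_v-s|>b_v$ is light for $S$. The set $Y$ of Lemma~\ref{lem:cuts} agrees
with $S$ on these vertices, so $Y_s:=V\setminus Y$ satisfies (ii).

The energy of $E_D$ therefore changes by at most
\[
  4\cdot18L\cdot\frac{2Q_T^+(x)}{D}
  +32\lambda\theta\cdot\frac{2Q_T^+(x)}{\sqrt{DL}}
  =208\eta\,Q_T^+(x).\qedhere
\]
\end{proof}

\subsection{Lower bound via a perturbed linear potential}

An increasing linear potential has zero energy in $\TT_n$, and lowering one of
its values creates energy that is only cubic in the displacement. We use this
to move exactly the outneighbors that a sparsifier retains at one vertex.

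\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $H$ be a $(1\pm\varepsilon)$-spectral sparsifier with weights $w$. Fix a
vertex $u\le n/2$, and put $k:=n-u$ and $J:=\{1\le j\le k:w_{u,u+j}>0\}$. For
$y\in\R_{\ge0}^k$, define
\[
  A(y):=\sum_jy_j^2,\qquad
  \widehat A(y):=\sum_{j\in J}w_{u,u+j}\,y_j^2,\qquad
  B(y):=\sum_{i<j}(y_j-y_i)_+^2.
\]
Consider the potential with $x_u=0$, $x_{u+j}=-y_j$, and $x_i=-\max_jy_j$ for
$i<u$. Its energy in $\TT_n$ is $A(y)+B(y)$. Lowering $x_u$ to $-\max_jy_j$
reduces this energy by $A(y)$ and the energy in $H$ by $\widehat A(y)$. The
guarantees for these two potentials give
\begin{equation}
\label{eq:star}
  |\widehat A(y)-A(y)|\le\varepsilon A(y)+2\varepsilon B(y).
\end{equation}

Take $y_j=k+1-j$, so that $B(y)=0$ and $A(y)\ge k^3/3$. Obtain $y'$ by
multiplying the coordinates in $J$ by $1+4\varepsilon$. For $i<j$, the
difference $y'_j-y'_i$ is negative if $j\notin J$, and is at most
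$4\varepsilon k-(j-i)$ if $j\in J$. Consequently,
\begin{align*}
  A(y')&\le A(y)+16\varepsilon k^2|J|\le(1+48\varepsilon|J|/k)A(y),\\
  B(y')&\le|J|(4\varepsilon k)^3/3\le64\varepsilon^3|J|A(y).
\end{align*}
On the other hand, \eqref{eq:star} for $y$ gives
\[
  \widehat A(y')=(1+4\varepsilon)^2\widehat A(y)
  \ge(1+8\varepsilon)(1-\varepsilon)A(y)\ge(1+3\varepsilon)A(y).
\]
Substituting these three estimates into \eqref{eq:star} for $y'$ yields
$1\le|J|(36/k+64\varepsilon^3)$. Thus each $u\le n/2$ retains
$\Omega(\min\{n,\varepsilon^{-3}\})$ outgoing arcs.
\end{proof}

\section{Simple Eulerian Digraphs}
\label{sec:euler}

This section proves Theorem~\ref{thm:euler}. We first sparsify any simple
digraph whose directed energy controls its undirected energy, and then follow
the argument of \cite[Section~3]{Y26}.

\subsection{Sampling by a union bound over spanners}

A spanner expresses every drop as a short signed sum of its own drops. If it
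has little energy, few of its drops are large, and this leaves few
possibilities for the set of arcs with a large drop.

\begin{lemma}[Sparsification under bounded asymmetry]
\label{lem:spanner}
Let $\mu\ge1$, and let $F$ be a simple unweighted digraph on $V$ with
$\sum_{(u,v)\in E(F)}(x_u-x_v)^2\le\mu Q_F^+(x)$ for all $x$. Then
$\spn_\varepsilon(F)=O(\mu n\lambda^5/\varepsilon^4)$ for
$0<\varepsilon\le1/2$.
\end{lemma}

\begin{proof}
Partition the arcs into sets $S_1,S_2,\dots$, where $S_i$ is a maximal set of
remaining arcs with no cycle of length at most $2\lambda$, ignoring
directions. Then $|S_i|\le2n$. Otherwise $S_i$ has a subgraph of minimum
degree at least three. In it, at least $2^{\lfloor\lambda\rfloor}>n$
nonbacktracking walks of length $\lfloor\lambda\rfloor$ leave any vertex, and
two with the same end would give a forbidden cycle.

Let $\eta$ be a small constant multiple of $\varepsilon$, and put
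$\rho:=168\mu\lambda^4/\eta^4$. For $D=1,2,4,\dots$, let
$F_D:=S_{D+1}\cup\dots\cup S_{2D}$. This set is empty unless $D<n^2$, so there
are at most $2\lambda$ classes. Keep $S_1$ and all classes with $D\le\rho$.
For $D>\rho$, put $p:=\rho/D$, and independently give each $e\in F_D$ weight
$w_e=1/p$ with probability $p$, and zero otherwise.

Fix such a class. For $i\le D$ and $e\in F_D$, maximality gives an undirected
path in $S_i$ of length at most $2\lambda$ from the tail of $e$ to its head.
Let $\pi_e^i\in\{0,\pm1\}^{S_i}$ be its signed indicator. A \emph{$k$-set} is
a set
\[
  \{e\in F_D:\langle\pi_e^i,y\rangle>1\},
\]
where $i\le D$ and $y\in\R^{S_i}$ has exactly $k$ nonzero entries. The only
$0$-set is empty. Since $\ell$ hyperplanes cut $\R^k$ into at most
$(\ell+1)^k$ regions, the number of $k$-sets for $k\ge1$ is at most
$n^2(2n)^kn^{2k}\le(2n)^{5k}$. For one $k$-set $A$, apply
Lemma~\ref{lem:bernstein} with $R=1/p$ and $\sigma^2=|A|/p$. It shows that
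\begin{equation}
\label{eq:ksets}
  \Bigl|\sum_{e\in A}(w_e-1)\Bigr|\le t:=\eta|A|+\frac{21k\lambda}{\eta p}
\end{equation}
fails with probability at most $2e^{-\eta pt/3}\le2(2n)^{-7k}$. These
probabilities sum to less than $1/2$. Using Markov's inequality as well, fix a
sample with at most $4n\rho$ arcs that satisfies \eqref{eq:ksets} for all $k$
and all $k$-sets.

Given $x$, write $\delta_e:=x_u-x_v$ for $e=(u,v)$. By averaging, there is an
$i\le D$ for which $y:=(\delta_f)_{f\in S_i}$ satisfies
$\|y\|^2\le\mu Q_F^+(x)/D$. For $r>0$, obtain $y^r$ from $y$ by zeroing the
entries of absolute value at most $\eta r/(2\lambda)$, and let $k_r$ count the
remaining entries. Then
\[
  \int_0^\infty2rk_r\,dr=\frac{4\lambda^2\|y\|^2}{\eta^2},
  \qquad
  |\langle\pi_e^i,y^r\rangle-\delta_e|\le\eta r\quad(e\in F_D).
\]
The set $A_r:=\{e\in F_D:\langle\pi_e^i,y^r\rangle>r\}$ is a $k_r$-set. It
contains $e$ if $\delta_e>(1+\eta)r$, and only if $\delta_e>(1-\eta)r$. Hence
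$\tilde q_e:=\int_0^\infty2r\,\one[e\in A_r]\,dr$ satisfies
\[
  (1-\eta)^2\tilde q_e\le(\delta_e)_+^2\le(1+\eta)^2\tilde q_e.
\]
Integrating \eqref{eq:ksets} for $A_r$ against $2r\,dr$ gives
\[
  \Bigl|\sum_{e\in F_D}(w_e-1)\tilde q_e\Bigr|
  \le\eta\sum_{e\in F_D}\tilde q_e
    +\frac{84\mu\lambda^3}{\eta^3\rho}Q_F^+(x)
  =\eta\sum_{e\in F_D}\tilde q_e+\frac{\eta}{2\lambda}Q_F^+(x).
\]
Since $w_e\ge0$, the last two displays show that the energy of $F_D$ changes
by at most $O(\eta)\bigl(Q_{F_D}^+(x)+Q_F^+(x)/\lambda\bigr)$. Over all
classes, the error is $O(\eta)Q_F^+(x)\le\varepsilon Q_F^+(x)$, and
$O(n\rho\lambda)$ arcs remain.
\end{proof}

\subsection{Short cycles and cyclic layers}

It remains to carry out Yoshida's reduction and lower bound. The reduction
uses the following theorem of Huang, Ma, Shapira, Sudakov, and
Yuster~\cite[Corollary~1.3 in the arXiv version]{Huang}: a simple Eulerian
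digraph with $n$ vertices and $m'>0$ arcs has a directed cycle of length at
most $6n^2/m'$.

\begin{proof}[Proof of Theorem~\ref{thm:euler}]
Delete directed cycles of length at most $6\sqrt n$ for as long as possible,
and let $F$ consist of the deleted arcs. The remainder is Eulerian, so it has
at most $n^{3/2}$ arcs, all of which we keep. The drops $\delta_e$ on a
directed cycle of length $\ell$ sum to zero, and therefore
\[
  \sum_e(-\delta_e)_+^2\le\Bigl(\sum_e(-\delta_e)_+\Bigr)^2
  =\Bigl(\sum_e(\delta_e)_+\Bigr)^2\le(\ell-1)\sum_e(\delta_e)_+^2.
\]
Thus Lemma~\ref{lem:spanner} applies to $F$ with $\mu=6\sqrt n$, leaving
$O(n^{3/2}\lambda^5/\varepsilon^4)$ arcs in total. The bound $m$ is trivial.

For the lower bound, put $N:=\min\{m,n^{3/2}\}$. Both examples below are
padded with isolated vertices. If $N<16n$, take a directed cycle of length
$\min\{m,n\}\ge N/16$. Each arc is the only one leaving its tail, so it must
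be kept.

Otherwise put $h:=\lfloor N/(16n)\rfloor$ and $k:=\lfloor n/h\rfloor\ge256h$.
Take layers $V_0,\dots,V_{k-1}$ of size $h$, with all arcs from each layer to
the cyclically next one. This digraph is simple and Eulerian, and its number
of arcs $kh^2$ lies between $N/64$ and $m$. Suppose that a sparsifier omits
the arcs from $u\in V_0$ to $Z\subseteq V_1$. Let $x$ equal $1$ on
$\{u\}\cup V_1$, equal $0$ on $V_0\setminus\{u\}$, and equal $(k-i)/(k-2)$ on
$V_i$ for $i\ge2$. Its energy is $\Gamma\le h^2/(k-2)\le h/4$. Lowering $x$ to
$0$ on $Z$ adds $|Z|$ to this energy and nothing to that of the sparsifier.
Hence $(1-\varepsilon)(\Gamma+|Z|)\le(1+\varepsilon)\Gamma$, which gives
$|Z|\le2\Gamma\le h/2$. By symmetry, every vertex keeps at least half of its
outgoing arcs.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Althofer}
I.~Alth\"ofer, G.~Das, D.~Dobkin, D.~Joseph, and J.~Soares.
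On sparse spanners of weighted graphs.
\emph{Discrete Comput. Geom.} 9, 1993.

\bibitem{BSS}
J.~Batson, D.~A. Spielman, and N.~Srivastava.
Twice-Ramanujan sparsifiers.
\emph{SIAM J. Comput.} 41, 2012.

\bibitem{Cen}
R.~Cen, Y.~Cheng, D.~Panigrahi, and K.~Sun.
Sparsification of directed graphs via cut balance.
In \emph{ICALP}, 2021.

\bibitem{Cohen}
M.~B. Cohen, J.~Kelner, J.~Peebles, R.~Peng, A.~B. Rao, A.~Sidford, and
A.~Vladu.
Almost-linear-time algorithms for Markov chains and new spectral primitives
for directed graphs.
In \emph{STOC}, 2017.

\bibitem{Huang}
H.~Huang, J.~Ma, A.~Shapira, B.~Sudakov, and R.~Yuster.
Large feedback arc sets, high minimum degree subgraphs, and long cycles in
Eulerian digraphs.
\emph{Combin. Probab. Comput.} 22, 2013. arXiv:1202.2602.

\bibitem{KKTY}
M.~Kapralov, R.~Krauthgamer, J.~Tardos, and Y.~Yoshida.
Spectral hypergraph sparsifiers of nearly linear size.
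In \emph{FOCS}, 2021. arXiv:2106.02353.

\bibitem{Koutis}
I.~Koutis.
Simple parallel and distributed algorithms for spectral graph sparsification.
In \emph{SPAA}, 2014. arXiv:1402.3851.

\bibitem{KP}
S.~Kwapie\'n and A.~Pe{\l}czy\'nski.
The main triangle projection in matrix spaces and its applications.
\emph{Studia Math.} 34:43--67, 1970.

\bibitem{Le}
C.~M. Le.
Edge sampling using local network information.
\emph{J. Mach. Learn. Res.} 22, 2021.

\bibitem{MO}
A.~Munteanu and S.~Omlor.
Optimal bounds for $\ell_p$ sensitivity sampling via $\ell_2$ augmentation.
In \emph{ICML}, 2024.

\bibitem{OST}
K.~Oko, S.~Sakaue, and S.~Tanigawa.
Nearly tight spectral sparsification of directed hypergraphs.
In \emph{ICALP}, 2023. arXiv:2204.02537.

\bibitem{Tropp}
J.~A. Tropp.
User-friendly tail bounds for sums of random matrices.
\emph{Found. Comput. Math.} 12:389--434, 2012.

\bibitem{Y16}
Y.~Yoshida.
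Nonlinear Laplacian for digraphs and its applications to network analysis.
In \emph{WSDM}, 2016.

\bibitem{Y26}
Y.~Yoshida.
Beyond cut balance: Spectral sparsification of the nonlinear directed
Laplacian.
arXiv:2609.08177, 2026.

\end{thebibliography}

\end{document}
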